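\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[most]{tcolorbox}

\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}
\title{An Approximation Scheme for the Average-Case Graph Search Problem with Non-Uniform Costs in Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Average-Case Search in Minor-Free Graphs}
\institute{}
\maketitle

\begin{abstract}
A target is hidden at a vertex of a graph $G$. Querying a vertex $v$ costs $c(v)$ and reveals either that $v$ is the target, or which component of $G-v$ holds it. Given weights that describe how often each vertex is the target, one seeks a strategy of least average cost. The best published approximation ratios are $4+\epsilon$ for trees and $O(\sqrt{\log n})$ for general graphs [Szyfelbein '25, '26]. We give a deterministic polynomial-time $(1+\epsilon)$-approximation algorithm for every fixed $\epsilon>0$ and every class of graphs that excludes a fixed minor, with arbitrary costs and weights. This covers trees, planar graphs and graphs of bounded genus. For trees and graphs of bounded treewidth, the degree of the polynomial does not depend on $\epsilon$. As a consequence, Dasgupta's hierarchical clustering objective also has an approximation scheme in graphs that exclude a fixed minor.
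\end{abstract}

\section{Introduction}

Binary search discards everything that the queried element separates from the target. The same rule makes sense in any graph $G$. A \textit{query} to a vertex $v$ either finds the hidden \textit{target} $x$, or deletes $v$ and tells the searcher which component of the remaining graph contains $x$. The search then continues in that component. A strategy is described by a \textit{decision tree} $D$, whose root is the first query and whose subtrees handle the possible responses.

Every vertex $v$ has a \textit{cost} $c(v)$, paid for querying it, and a \textit{weight} $w(v)$, proportional to the probability that it is the target. If $Q_G(D,x)$ is the set of vertices on the path from the root of $D$ to $x$, the cost of the strategy is
$$
c_G(D)=\sum_{x\in V(G)}w(x)\sum_{v\in Q_G(D,x)}c(v).
$$
Minimizing this quantity is the \textit{Graph Search Problem} (GSP).

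Szyfelbein \cite{Sz25} showed that the GSP is NP-hard on trees, and gave a $(4+\epsilon)$-approximation for trees and an $O(\sqrt{\log n})$-approximation for general graphs. The later paper \cite{Sz26} has the same two ratios, and adds an FPTAS parametrized by the number of non-leaf vertices. The algorithm for general graphs loses a factor of $12+4\sqrt5$ on top of the ratio of a subroutine for min-ratio vertex cuts. With the subroutine of Feige, Hajiaghayi and Lee \cite{FHL}, it gives a constant ratio for graphs that exclude a fixed minor. We reduce both this constant and the ratio $4+\epsilon$ to $1+\epsilon$. We do not improve the ratio for general graphs.

\subsection{Motivations and Applications}

Decision trees in this sense are the elimination trees of sparse matrix factorization. They also model fault location, VLSI layout and hierarchical clustering; see \cite{Sz25} for references. The graphs in such applications, for example two-dimensional meshes and distribution networks, often have cycles but are planar or nearly so. This makes minor-free graphs a natural class to study after trees. Under the Small Set Expansion Hypothesis, and unless $\mathrm P=\mathrm{NP}$, our result covers every minor-closed class that has an approximation scheme at all (Section~\ref{sec:concl}).

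\subsection{Organization of the paper and our results}

Throughout, $f(\epsilon)$ stands for a bound of the form $2^{2^{O(1/\epsilon)}}$, and $\mathrm{poly}$ for a polynomial in the input length whose degree is an absolute constant.

Section~\ref{sec:prelim} restates the GSP in terms of levels and defines the two tools that we use: multilevel separators and hosts.

Section~\ref{sec:tw} treats graphs given with a tree decomposition of width $t$. We obtain a $(1+\epsilon)$-approximation in time $f(\epsilon)\cdot2^{O(t/\epsilon^3)}\cdot\mathrm{poly}$ (Theorem~\ref{thm:tw}). The algorithms of \cite{Sz25} choose one separator at a time. Ours optimizes $1/\epsilon^2$ consecutive levels of separators together.

Section~\ref{sec:minor} contains the main result: a $(1+\epsilon)$-approximation for $K_h$-minor-free graphs in time $f(\epsilon)\cdot n^{O_h(1/\epsilon^4)}\cdot\mathrm{poly}$ (Theorem~\ref{thm:main}). We move the search to a graph of treewidth $O_h(\epsilon^{-1}\log n)$, on which the algorithm of Section~\ref{sec:tw} is still polynomial. The closest earlier tool is Le's embedding of minor-free metrics into graphs of this treewidth \cite{Le}, which improves on \cite{CLPP,CCC}. It concerns edge lengths and pairwise distances. A query is paid for once, however many edges it removes, so we need a statement about vertex costs, and we prove it from first principles.

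Appendix~\ref{app:related} discusses related work and the origins of the techniques. Appendix~\ref{app:dp} computes multilevel separators. Appendices~\ref{app:sep} and~\ref{app:host} construct the hosts, and Appendix~\ref{app:other} proves the corollary on hierarchical clustering.

\section{Notions and Preliminaries}\label{sec:prelim}

The input graph $G$ is simple and connected and has $n\ge2$ vertices. Costs and weights are non-negative integers written in binary. A non-empty vertex set is \textit{connected} if it induces a connected subgraph, and the \textit{components} of a set are those of the subgraph that it induces. We write $N(X)$ for the vertices outside $X$ that have a neighbor in $X$, and $N[X]=X\cup N(X)$. For functions $c,g$ on vertices, $c(X)=\sum_{v\in X}c(v)$ and $\ip cg=\sum_v c(v)g(v)$.

In all constructions $1/\epsilon$ is an integer greater than $1$, and
$$
\gamma=1+\epsilon,\qquad L=\epsilon^{-2},\qquad M=\gamma^L,\qquad q=\lceil2\gamma^2M\rceil+1 .
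$$
Note that $2\le M\le e^{1/\epsilon}$. A ratio of $\gamma^{O(1)}$ becomes $1+\epsilon$ after dividing $\epsilon$ by a constant.

\subsection{Decision trees}

A decision tree for $G$ consists of a root $v\in V(G)$ and, below it, one decision tree for each component of $G-v$.

\begin{tcolorbox}[colback=white,title=Graph Search Problem (GSP),fonttitle=\bfseries]
\textbf{Input:} A graph $G$ with costs $c$ and weights $w$.

\textbf{Output:} A decision tree $D$ for which $c_G(D)$ is as small as possible.
\end{tcolorbox}

The optimal value is $\OPT(G)$. Let $G_{D,v}$ be the \textit{candidate set} at the moment when $v$ is queried, that is, the vertex set of the subtree of $D$ rooted at $v$. Exchanging the order of summation gives, as in \cite[Lemma~1]{Sz25},
\begin{equation}\label{eq:contr}
c_G(D)=\sum_{v\in V(G)}c(v)\,w(G_{D,v}).
\end{equation}

\subsection{Cuts and separators}

Given $b>0$, let $k_i=b\gamma^i$ for $0\le i\le L$. A \textit{labelling} consists of maps $\lambda_0,\dots,\lambda_{L-1}\colon V(G)\to\{0,\dots,q\}$ such that $\lambda_i(u)=\lambda_i(v)$ whenever $uv$ is an edge and both values are non-zero. Thus $\lambda_i^{-1}(0)$ separates the other classes of $\lambda_i$ from each other. The labelling is \textit{$\sigma$-balanced} if $w(\lambda_i^{-1}(j))\le\sigma k_i$ for all $i$ and all $j\ge1$.

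The \textit{price} of a vertex is $\pi(v)=k_{i+1}$, where $i$ is the largest index with $\lambda_i(v)=0$. If there is no such index, then $\pi(v)=0$.

\begin{tcolorbox}[colback=white,title=Multilevel Separator Problem,fonttitle=\bfseries]
\textbf{Input:} A graph $G$ with costs $c$ and weights $w$, and a rational $b>0$.

\textbf{Output:} A $1$-balanced labelling with the least value of $\ip c\pi$.
\end{tcolorbox}

\subsection{Levels of $\OPT$ and basic bounds}

Call a function $g\colon V(G)\to\mathbb Q_{\ge0}$ \textit{admissible} if
$$
w(X)\le\max_{v\in X}g(v)\qquad\text{for every connected set }X .
$$
For such $g$ and any $k\ge0$, deleting the vertices with $g(v)>k$ leaves components of weight at most $k$. The next lemma is a two-sided form of the decomposition into levels used in \cite{CC,Sz25}.

\begin{lemma}\label{lem:levels}
For every decision tree $D$, the function $g(v)=w(G_{D,v})$ is admissible and $\ip cg=c_G(D)$. From an admissible $g$ one can compute in polynomial time a decision tree of cost at most $\ip cg$. Hence $\OPT(G)$ is the minimum of $\ip cg$ over admissible $g$.
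\end{lemma}
\begin{proof}
A connected set $X$ stays inside one candidate set until some $v\in X$ is queried. For this $v$ we have $w(X)\le w(G_{D,v})$. Conversely, given $g$, always query a vertex of the candidate set with the largest value of $g$. Candidate sets are connected, so $w(G_{D,v})\le g(v)$. Both claims now follow from \eqref{eq:contr}. \qed
\end{proof}

We fix an admissible $g^*$ with $\ip c{g^*}=\OPT(G)$. We may assume that $w(V(G))\ge1$. We may also assume that all costs are positive. Otherwise, set $g(v)=w(V(G))$ on the vertices of cost zero and solve each remaining component separately. Nothing is lost, since $g^*$ is admissible on each component.

\subsection{Hosts}

A \textit{host} of $G$ consists of a graph $H$, a map $\varphi\colon V(H)\to V(G)$ that sends edges to edges, and a connected \textit{region} $H_v\subseteq V(H)$ for each $v\in V(G)$, such that:
\begin{itemize}
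\item each $H_v$ contains a designated \textit{anchor} $\hat v$ with $\varphi(\hat v)=v$;
\item the regions cover $V(H)$, and $H_u\cup H_v$ is connected for each $uv\in E(G)$.
\end{itemize}
Regions may overlap. We make $H$ an instance of the GSP with costs $c_H(y)=\sum_{v:\,y\in H_v}c(v)$. The weights are $w_H(\hat v)=w(v)$ on anchors and zero elsewhere. The \textit{load} of $u\in V(G)$ is $\load_H(u)=c_H(\varphi^{-1}(u))$.

\begin{lemma}\label{lem:transfer}
For every host, $\OPT(H)\le\ip{\load_H}{g^*}$. If $g'$ is admissible for $H$, then $g(v)=\max_{y\in H_v}g'(y)$ is admissible for $G$, and $\ip cg\le\ip{c_H}{g'}$.
\end{lemma}
\begin{proof}
If $X$ is connected in $H$, then $\varphi(X)$ is connected in $G$ and $w_H(X)\le w(\varphi(X))$. So $g^*\circ\varphi$ is admissible for $H$, and its cost is $\ip{\load_H}{g^*}$.

If $X$ is connected in $G$, then $X'=\bigcup_{v\in X}H_v$ is connected in $H$. Hence $w(X)\le w_H(X')\le\max_{X'}g'=\max_Xg$. Finally,
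$\ip cg\le\sum_vc(v)\sum_{y\in H_v}g'(y)=\ip{c_H}{g'}$. \qed
\end{proof}

\section{Searching in Trees and Graphs of Small Treewidth}\label{sec:tw}

The algorithm of this section relies on the following bicriteria procedure.

\begin{theorem}\label{thm:dp}
There is an algorithm \textup{\texttt{Multilevel}} which, given an instance of the Multilevel Separator Problem and a tree decomposition of width $t$, finds a labelling such that:
\begin{enumerate}
\item The value $\ip c\pi$ is at most that of every $1$-balanced labelling.
\item The labelling is $\gamma^2$-balanced.
\item The running time is $f(\epsilon)\cdot2^{O(t/\epsilon^3)}\cdot\mathrm{poly}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dp}. \qed
\end{proof}

\subsection{How to search in graphs of small treewidth}

We group the powers of $\gamma$ into blocks of length $L$ and process the blocks from the top down. Treating the blocks separately causes a loss at their borders. This loss is small for at least one of the $L$ possible positions of the borders.

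\begin{theorem}\label{thm:tw}
For every $\epsilon\in(0,1]$, the GSP on a graph given with a tree decomposition of width $t$ has a deterministic $(1+\epsilon)$-approximation algorithm with running time $f(\epsilon)\cdot2^{O(t/\epsilon^3)}\cdot\mathrm{poly}$.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:levels} and apply Lemma~\ref{lem:levels} to its output.

\begin{algorithm}[H]
\caption{The procedure $\mathtt{Levels}(G,c,w,\epsilon)$.}\label{alg:levels}
\For{$s=0,\dots,L-1$}{
Let $b_j=\gamma^{s+jL}$ for $j\in\mathbb Z$.

$U\gets V(G)$, \ $g_s\gets0$, \ $j\gets$ the least integer with $b_{j+1}\ge w(V(G))$.

\While{$\gamma^2b_{j+1}\ge1$}{
\ForEach{component $\cG$ of $U$ at the start of this iteration}{
$\pi\gets$ the prices of the labelling $\mathtt{Multilevel}(G[\cG],c,w,b_j)$.

For each $v\in\cG$ with $\pi(v)>0$, set $g_s(v)\gets\gamma^2\pi(v)$ and remove $v$ from $U$.
}
$j\gets j-1$.
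}
}
\Return the function $g_s$ with the least value of $\ip c{g_s}$.
\end{algorithm}

Fix $s$. We call the iteration of the while loop with index $j$ \textit{phase $j$}. In this phase $k_0=b_j$ and $k_L=b_{j+1}$.

\begin{lemma}\label{lem:adm}
Whenever the loop condition is tested, every component of $U$ has weight at most $\gamma^2b_{j+1}$. The final function $g_s$ is admissible.
\end{lemma}
\begin{proof}
The bound holds initially. Vertices that survive phase $j$ have $\lambda_0\ne0$. So every new component lies in one non-zero class of $\lambda_0$ and has weight at most $\gamma^2b_j$.

Let $X$ be connected. If no vertex of $X$ ever leaves $U$, then $w(X)<1$, so $w(X)=0$. Otherwise consider the first phase $j$ in which one does. Then $X$ lies in one component $\cG$ of this phase, and $\max_X\pi=k_i$ for some $1\le i\le L$. If $i<L$, then $\lambda_i$ has no zero on $X$. It is therefore constant on $X$, and $w(X)\le\gamma^2k_i$. If $i=L$, then $w(X)\le w(\cG)\le\gamma^2k_L$. In both cases $w(X)\le\max_Xg_s$. \qed
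\end{proof}

\begin{lemma}\label{lem:phase}
For each component $\cG$ in phase $j$,
$$
\sum_{v\in\cG}c(v)\pi(v)\le\sum_{v\in\cG:\ g^*(v)>b_j}c(v)\min\{\gamma g^*(v),\,b_{j+1}\}.
$$
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:dp}, it suffices to exhibit a $1$-balanced labelling that obeys this bound. Put $\lambda_i(v)=0$ exactly when $g^*(v)>k_i$. The components of the rest of $\cG$ have weight at most $k_i$. Starting from these components, merge two groups as long as some two have total weight at most $k_i$. At the end, all groups but at most one weigh more than $k_i/2$. Since $w(\cG)\le\gamma^2Mb_j$, there are at most $q$ groups, and we use them as the non-zero classes of $\lambda_i$.

A vertex with $g^*(v)\le b_j$ has price zero. Any other vertex has price $k_{i+1}=\gamma k_i$ for some $i<L$ with $k_i<g^*(v)$. \qed
\end{proof}

It remains to add up the phases. Fix $v$ with $g^*(v)>0$. Among the indices $j$ with $b_j<g^*(v)$, bound the minimum in Lemma~\ref{lem:phase} by $\gamma g^*(v)$ for the largest one, and by $b_{j+1}$ for the others. This gives
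$$
\ip c{g_s}\le\gamma^2\sum_vc(v)\Big(\gamma g^*(v)+\sum_{j:\ b_j<g^*(v)}b_j\Big).
$$
Every power of $\gamma$ occurs as some $b_j$ for exactly one $s$. The powers below $g^*(v)$ sum to at most $\gamma g^*(v)/\epsilon$. Therefore
$$
\frac1L\sum_{s=0}^{L-1}\ip c{g_s}\le\gamma^2\Big(\gamma+\frac{\gamma}{\epsilon L}\Big)\OPT(G)=\gamma^4\,\OPT(G).
$$
For each $s$ there are $O(1+\log w(V(G)))$ phases. Each makes at most $n$ calls to \texttt{Multilevel}, using restrictions of the given decomposition. The time bound follows. \qed
\end{proof}

For fixed treewidth, a decomposition can be found in linear time \cite{Bod}. So on trees and on graphs of bounded treewidth the running time is $f(\epsilon)\cdot\mathrm{poly}$.

\section{Searching in Minor-Free Graphs}\label{sec:minor}

Planar graphs can have treewidth of order $\sqrt n$, which is too large for Theorem~\ref{thm:tw}. We apply that theorem to hosts instead.

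\begin{theorem}\label{thm:hosts}
For every fixed $h$ there is a deterministic algorithm \textup{\texttt{Hosts}} which, given a $K_h$-minor-free graph $G$ with positive costs $c$, finds hosts $H^1,\dots,H^N$ such that:
\begin{enumerate}
\item Each host comes with a tree decomposition of width $O_h(\epsilon^{-1}\log n)$.
\item $\frac1N\sum_{i=1}^N\load_{H^i}(u)\le\gamma^4c(u)$ for every $u\in V(G)$.
\item The running time is polynomial in the input length and $1/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:host}, which uses the separators of Appendix~\ref{app:sep}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $h$ and every $\epsilon\in(0,1]$, the GSP on $K_h$-minor-free graphs, with arbitrary costs and weights, has a deterministic $(1+\epsilon)$-approximation algorithm with running time $f(\epsilon)\cdot n^{O_h(1/\epsilon^4)}\cdot\mathrm{poly}$.
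\end{theorem}
\begin{proof}
We use Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{The approximation scheme for minor-free graphs.}\label{alg:main}
\ForEach{$H\in\mathtt{Hosts}(G,c,\epsilon)$}{
$g'\gets\mathtt{Levels}(H,c_H,w_H,\epsilon)$.

$g_H(v)\gets\max_{y\in H_v}g'(y)$ for all $v\in V(G)$.
}
$g\gets$ the function $g_H$ with the least value of $\ip c{g_H}$.

\Return the decision tree obtained from $g$ by Lemma~\ref{lem:levels}.
\end{algorithm}

Multiply the second claim of Theorem~\ref{thm:hosts} by $g^*(u)$ and sum over $u$. It follows that some host $H$ on the list has $\ip{\load_H}{g^*}\le\gamma^4\OPT(G)$. All the functions $g_H$ are admissible by Lemma~\ref{lem:transfer}. By the same lemma and the proof of Theorem~\ref{thm:tw}, the returned tree $D$ satisfies
$$
c_G(D)\le\ip c{g_H}\le\gamma^4\,\OPT(H)\le\gamma^4\ip{\load_H}{g^*}\le\gamma^8\,\OPT(G).
$$
For $t=O_h(\epsilon^{-1}\log n)$ we have $2^{O(t/\epsilon^3)}=n^{O_h(1/\epsilon^4)}$, which gives the running time. \qed
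\end{proof}

The analogue of the GSP with edge queries and unit weights is Dasgupta's clustering problem \cite{Das}. There, the edges have non-negative costs, and a \textit{hierarchy} is a rooted binary tree with leaf set $V(G)$. An edge $uv$ pays $c(uv)$ times the number of leaves below the lowest common ancestor of $u$ and $v$. The total payment is to be minimized.

\begin{corollary}\label{cor:das}
For every fixed $h$, Dasgupta's problem on $K_h$-minor-free graphs has a deterministic polynomial-time approximation scheme.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:other}. \qed
\end{proof}

\section{Conclusions and further work}\label{sec:concl}

The average-case GSP with arbitrary costs and weights has a polynomial-time approximation scheme on every class that excludes a fixed minor. The only other minor-closed class is the class of all graphs. The reduction in Appendix~\ref{app:other} works for all graphs, so a scheme for that class would give one for Dasgupta's problem in general. Under the Small Set Expansion Hypothesis this is impossible unless $\mathrm P=\mathrm{NP}$ \cite{CC}.

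Our running times are of theoretical interest only, and for practical use the algorithms of \cite{Sz25} are much faster. We leave three questions open. Can the exponent of $n$ be made independent of $\epsilon$ for planar graphs? Is there an FPTAS for trees with non-uniform costs? Can the ratio $O(\sqrt{\log n})$ for general graphs be improved?

\appendix

\section{Related work}\label{app:related}

\subsubsection{Vertex queries, average-case cost}
Trees with uniform costs have a PTAS \cite{BK} and an FPTAS \cite{Ber}. With uniform costs the problem is already NP-hard at treewidth $15$ \cite{Ber}. Non-uniform costs are studied in \cite{Sz25,Sz26}. The second paper also gives a $2$-approximation on trees for costs that depend on the target and never decrease along paths leading away from it. Costs that do not depend on the target have this property only when they are uniform.

\subsubsection{Edge queries, average-case cost}
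On trees with uniform costs, the problem is NP-hard \cite{JCLM} and the greedy strategy is a $3/2$-approximation \cite{Hog}. For Dasgupta's problem, recursive sparsest cuts give the ratio $O(\sqrt{\log n})$ on general graphs \cite{CC,CKMM}. For a single balanced edge cut in a planar graph, a bicriteria scheme is given in \cite{FKM}.

\subsubsection{Origins of the techniques}
Trying all positions of the block borders is the shifting technique \cite{Bak}, applied here to scales of weight. Multiplicative rounding along a shallow tree decomposition is due to Lampis \cite{Lam}.

Appendix~\ref{app:sep} follows the scheme of growing a clique minor from \cite{AST,PRS}. Its radii, defined by enclosed mass, and its greedy choice of centers resemble \cite{MP}. Rerouting through portals goes back to \cite{Aro}. The recursion in Appendix~\ref{app:host}, which keeps the boundaries small by balancing them as well, is modelled on the metric embeddings of \cite{CLPP,CCC}. For such embeddings, Le \cite{Le} obtained treewidth $O_h(\epsilon^{-1}\log n)$ with expected distortion $1+\epsilon$. The passage from lengths to loads is the argument of R\"acke \cite{Rac} (see also \cite{AF}), carried out with multiplicative weights \cite{AHK}.

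\section{Bicriteria algorithm for the Multilevel Separator Problem}\label{app:dp}

We prove Theorem~\ref{thm:dp}. By \cite{BH}, a tree decomposition of width $t$ can be turned in polynomial time into a rooted binary one of width at most $3t+2$ and depth $O(\log n)$. Let it have $n'=n^{O(1)}$ nodes, with at most $\Delta=O(\log n)$ nodes on any path from the root. Assign each vertex to the highest node whose bag contains it.

Put $\eta=\epsilon/(2\Delta)$ and $\delta=\epsilon b/n'$. For $y\ge0$, let $\operatorname{rnd}(y)$ be the least number of the form $\delta(1+\eta)^r$, $r=0,1,\dots$, that is at least $y$. Then $y\le\operatorname{rnd}(y)\le(1+\eta)(y+\delta)$.

A labelling determines an \textit{estimate} $e_\tau(i,j)$ for each node $\tau$, each $0\le i<L$ and each $1\le j\le q$. To obtain it, add the estimates at the children of $\tau$ to the weight of the vertices assigned to $\tau$ that have $\lambda_i=j$, and apply $\operatorname{rnd}$. By induction, at the root,
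$$
w(\lambda_i^{-1}(j))\le e_{\mathrm{root}}(i,j)\le(1+\eta)^\Delta\big(w(\lambda_i^{-1}(j))+n'\delta\big)\le\gamma\big(w(\lambda_i^{-1}(j))+\epsilon b\big).
$$
Call a labelling \textit{accepted} if $e_{\mathrm{root}}(i,j)\le\gamma^2k_i$ for all $i,j$. Every $1$-balanced labelling is accepted, and every accepted labelling is $\gamma^2$-balanced. So it is enough to find a cheapest accepted labelling.

A state at $\tau$ consists of a labelling of the bag and a vector of estimates. Estimates never decrease towards the root, so we keep only vectors with $e_\tau(i,j)\le\gamma^2k_i$. For each state we store the least sum of $c(v)\pi(v)$ over the vertices assigned to the subtree of $\tau$. To fill the table at $\tau$, enumerate all labellings of its bag and all states of its children that agree with them on common vertices. These choices determine the new estimates and the new sum. Every edge lies in a bag, so the condition on adjacent labels is enforced.

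A bag has at most $(q+1)^{L(3t+3)}=2^{O((t+1)/\epsilon^3)}$ labellings. Each of the $qL=2^{O(1/\epsilon)}$ estimates takes $O(\epsilon^{-2}\log^2n)$ values. Since $(\ln n)^r\le r!\,n$ for every integer $r\ge0$, there are at most $f(\epsilon)\cdot n$ vectors of estimates. The work at a node is polynomial in the number of states, which proves the theorem. \qed

\section{Separators with few portals}\label{app:sep}

Suppose that the vertices have positive rational \textit{lengths} $\ell$. Let $d(u,v)$ be the least total length of the vertices on a $u$--$v$ path, counting both ends, and let $d(u,P)=\min_{p\in P}d(u,p)$. Thus $d(v,v)=\ell(v)$, and
\begin{equation}\label{eq:tri}
d(u,v)\le d(u,z)+d(z,v)-\ell(z),
\end{equation}
with equality if $z$ lies on a shortest $u$--$v$ path. An \textit{item} is a vertex or an edge, regarded as a set of one or two vertices.

There is an integer $\kappa=\kappa(h)\ge1$ such that every simple $K_h$-minor-free graph has a vertex of degree at most $\kappa$ \cite{Kos,Tho}. Removing such vertices one by one orients the graph with out-degrees at most $\kappa$. We put $C=280\kappa h^2$.

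\begin{theorem}\label{thm:sep}
Let $G$ be connected and $K_h$-minor-free, with lengths $\ell>0$ and rational vertex capacities $a\ge0$, and let $\Lambda=\ip a\ell$. Let $\cI$ be a set of items, let $m\ge C$ be an integer, and let $F\subseteq V(G)$ with $|F|\le m^2$. In polynomial time one can find disjoint sets $P,Z\subseteq V(G)$ such that:
\begin{enumerate}
\item $1\le|P|\le Cm$ and $Z\cap F=\emptyset$.
\item $\sum_{z\in Z}a(z)\,d(z,P)\le C\Lambda/m$.
\item Every component of $G-(P\cup Z)$ meets at most $|\cI|/2$ items.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\iota(v)$ be the number of items that contain $v$. Define the \textit{mass}
$$
\mu(v)=\min\Big\{1,\ m^2\frac{a(v)\ell(v)}{\Lambda}+m^2\frac{\iota(v)}{|\cI|}+[v\in F]\Big\},
$$
where a fraction with denominator zero is omitted. The total mass is at most $4m^2$. A vertex is \textit{heavy} if $\mu(v)=1$, and \textit{light} otherwise. A light vertex satisfies
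\begin{equation}\label{eq:light}
v\notin F,\qquad a(v)\ell(v)\le\mu(v)\Lambda/m^2,\qquad\iota(v)\le\mu(v)|\cI|/m^2 .
\end{equation}

A set $Y$ is \textit{$s$-cheap} if it comes with a set $P$ of \textit{portals} such that $1\le|P|\le s$, all vertices of $Y\setminus P$ are light, and
$$
\sum_{y\in Y\setminus P}a(y)\,d(y,P)\le s\Lambda/m^2 .
$$
Subsets of $s$-cheap sets are $s$-cheap. The union of an $s$-cheap set and an $s'$-cheap set is $(s+s')$-cheap. A connected set is \textit{big} if it meets more than $|\cI|/2$ items. It suffices to find a $Cm$-cheap set $Y$ such that $G-Y$ has no big component, and to put $Z=Y\setminus P$.

The next three lemmas concern a connected set $R\subseteq V(G)$. In them, distances and neighborhoods are taken in $G[R]$. Distances in $G$ are no larger, so a set that is cheap in $G[R]$ is cheap in $G$. The \textit{rim} of $W\subseteq R$ is the set of vertices of $W$ that have a neighbor in $R\setminus W$. All constructions take polynomial time.

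\begin{lemma}\label{lem:fence}
Let $P,Q\subseteq R$ be non-empty. Put $\rho(y)=d(y,P)-\ell(y)$ and
$$
O=\{y\in R:\ 2d(y,z)<\rho(z)\text{ for some }z\in Q\},\qquad\Omega=Q\cup N[O].
$$
One can find a set $W$ with $Q\subseteq W\subseteq\Omega$, each of whose components meets $Q$, and a $(|P|+6\mu(\Omega))$-cheap set $Y\subseteq W$ that contains the rim and all heavy vertices of $W$.
\end{lemma}
\begin{proof}
For $\theta\in(0,1/3]$, call $y$ \textit{open} if $d(y,Q)<\theta\rho(y)$. If $y$ is open and $z\in Q$ is nearest to it, then $3d(y,z)<\rho(y)\le d(y,z)+\rho(z)$ by \eqref{eq:tri}. So $y\in O$.

Let $W_\theta$ be the smallest set that contains $Q$ and all neighbors of its own open vertices. Then $W_\theta\subseteq\Omega$, and each component of $W_\theta$ meets $Q$. Let $Y_\theta$ consist of the vertices of $W_\theta$ that are not open. It contains the rim. We claim that every $y\in Y_\theta$ satisfies
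$$
d(y,Q)-\ell(y)<\theta\,d(y,P)\le d(y,Q)+\ell(y).
$$
The right inequality holds because $y$ is not open. The left one is trivial for $y\in Q$. Any other $y\in Y_\theta$ has an open neighbor $y'$, and then
$$
d(y,Q)-\ell(y)\le d(y',Q)<\theta\rho(y')\le\theta\,d(y,P).
$$

For uniformly random $\theta$, the claim gives $\Pr[y\in Y_\theta]\le6\ell(y)/d(y,P)$. By \eqref{eq:light}, the sum of $a(y)d(y,P)$ over the light vertices of $Y_\theta$ has expectation at most $6\mu(\Omega)\Lambda/m^2$. There are at most $n+1$ different sets of open vertices, so we can find a $\theta$ for which the sum obeys this bound. Put $W=W_\theta$, and add the heavy vertices of $W$ both to $Y_\theta$ and to the portals. There are at most $\mu(\Omega)$ of them. \qed
\end{proof}

For $v\in R$, let $r(v)$ be the least $r$ such that $\mu(N[\{u:d(v,u)\le r\}])\ge2\kappa$. If $\mu(R)<2\kappa$, let $r(v)=\infty$. Define the balls
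$$
B(v)=\{u:d(v,u)\le r(v)\},\qquad B^\circ(v)=\{u:d(v,u)<r(v)\}.
$$
The ball $B(v)$ is connected and contains $v$, and $\mu(N[B^\circ(v)])<2\kappa$. Two vertices $u,v$ are one \textit{hop} apart if they are adjacent, or $u\in B(v)$, or $v\in B(u)$.

\begin{lemma}\label{lem:layer}
For every non-empty $A\subseteq R$, one can find a set $U$ with $A\subseteq U\subseteq R$ such that each component of $U$ meets $A$, each vertex of $U$ is within $m+1$ hops of $A$, and the rim of $U$ is $140m$-cheap.
\end{lemma}
\begin{proof}
Let $Q_t$ be the set of vertices exactly $t$ hops from $A$. By averaging, there is $t\in\{0,\dots,m-1\}$ such that $S=Q_{t-2}\cup\dots\cup Q_{t+2}$ has mass at most $5\cdot4m^2/m=20m$. If $Q_t=\emptyset$, take $U=R$.

Otherwise scan $Q_t$ in order of non-decreasing $r$. Add a vertex to $P$ if its ball neither meets nor is adjacent to the ball of a vertex already in $P$. Then $d(z,P)\le2r(z)$ for every $z\in Q_t$. Note also that $N[B(z)]\subseteq S$ for every $z\in Q_t$.

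We claim that $|P|\le20m$. If $\mu(R)<2\kappa$, then $|P|=1$. Otherwise let $S'=\bigcup_{p\in P}N(B(p))$. This set is disjoint from all chosen balls. Join $p\in P$ to $u\in S'$ when $u\in N(B(p))$. The resulting bipartite graph is a minor of $G$, so we can orient it with out-degrees at most $\kappa$. Give the edge $pu$ the value $\mu(u)\le1$ and count each edge at its tail. This shows that $\sum_{p}\mu(N(B(p)))\le\kappa|P|+\kappa\mu(S')$. Hence
$$
2\kappa|P|\le\sum_{p\in P}\mu(N[B(p)])\le\sum_{p\in P}\mu(B(p))+\kappa|P|+\kappa\mu(S')\le\kappa|P|+\kappa\mu(S),
$$
and the claim follows.

Apply Lemma~\ref{lem:fence} to $P$ and $Q=Q_t$. Since $\rho(z)\le2r(z)$ on $Q_t$, we have $O\subseteq\bigcup_{z\in Q_t}B(z)$, and so $\Omega\subseteq S$. We obtain a set $W$ with $Q_t\subseteq W\subseteq S$ whose rim is $140m$-cheap. The rim of $U'=Q_0\cup\dots\cup Q_t\cup W$ is contained in the rim of $W$, because vertices of $Q_0,\dots,Q_{t-1}$ have all their neighbors in $U'$. Let $U$ be the union of the components of $U'$ that meet $A$. \qed
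\end{proof}

\begin{lemma}\label{lem:tube}
Let $0\le k<h$, and let $v_0\in R$ be within $m+1$ hops of each of the sets $A_1,\dots,A_k\subseteq R$. One can find a connected set $W\subseteq R$ that meets every $A_i$, and a $38\kappa hm$-cheap set $Y\subseteq W$ that contains the rim of $W$, such that $W\setminus Y$ meets at most $|\cI|/2$ items.
\end{lemma}
\begin{proof}
Let $P$ consist of $v_0$ and the vertices of a shortest sequence of hops from $v_0$ to each $A_i$. Then $|P|\le1+k(m+1)\le2hm$. Each hop that is not an edge joins some $v\in P$ to some $u\in P\cap B(v)$. For each such hop take a shortest $v$--$u$ path, and let $Q$ be the union of $P$ and these paths. Then $Q$ is connected and meets every $A_i$. Apply Lemma~\ref{lem:fence} to $P$ and $Q$. The resulting set $W$ is connected.

We now bound $\mu(\Omega)$. A vertex $z\in P$ has $\rho(z)=0$ and contributes nothing to $O$. Any other $z\in Q$ is an inner vertex of one of the $v$--$u$ paths, so $z\in B^\circ(v)$. If $2d(y,z)<\rho(z)$, then $d(y,z)<d(z,u)$, and \eqref{eq:tri} gives
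$$
d(v,y)<d(v,z)+d(z,u)-\ell(z)=d(v,u)\le r(v).
$$
Hence $\Omega\subseteq P\cup\bigcup_{v\in P}N[B^\circ(v)]$, and $\mu(\Omega)\le(2\kappa+1)|P|\le6\kappa hm$. So $Y$ is $38\kappa hm$-cheap. The vertices of $W\setminus Y$ are light. By \eqref{eq:light}, they meet at most $6\kappa h|\cI|/m\le|\cI|/2$ items. \qed
\end{proof}

We return to the theorem, and neighborhoods are again taken in $G$. If $\cI=\emptyset$, take $Y=\emptyset$. Otherwise let $s=140\kappa hm$. We maintain:
\begin{itemize}
\item disjoint, connected, pairwise adjacent sets $X_1,\dots,X_k$;
\item $s$-cheap sets $Y_i\subseteq X_i$;
\item a big connected set $R$, disjoint from all $X_i$, with $N(R)\subseteq\bigcup_iY_i$.
\end{itemize}
Initially $k=0$ and $R=V(G)$. Two big sets meet a common item, so they intersect or are adjacent. Consequently, if $Y\supseteq\bigcup_iY_i$, then any big component of $G-Y$ lies in $R$.

A round begins by discarding every $X_i$ that is not adjacent to $R$, together with $Y_i$. Then $X_1,\dots,X_k,R$ form a $K_{k+1}$ minor, so $k\le h-2$. For each $i$, apply Lemma~\ref{lem:layer} to $A_i=N(X_i)\cap R$. Let $U_i$ be the resulting set and $Y_i'$ its rim. The set $Y=\bigcup_i(Y_i\cup Y_i')$ is $2hs$-cheap, and $2hs=Cm$. If $G-Y$ has no big component, we are done. Otherwise let $R'\subseteq R$ be such a component. It avoids every $Y_i'$, so for each $i$ it is contained in $U_i$ or disjoint from $U_i$. There are two cases.
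\begin{enumerate}
\item $R'$ is disjoint from some $U_i$. Replace $X_i$ by the connected set $X_i\cup U_i$, replace $Y_i$ by $Y_i'$, and replace $R$ by the component of $R\setminus U_i$ that contains $R'$. The new $R$ avoids $A_i$, so it has no neighbor in the old $X_i$. Its neighbors in $U_i$ belong to $Y_i'$. The invariants are preserved.
\item $R'$ is contained in every $U_i$; this includes the case $k=0$. Apply Lemma~\ref{lem:tube} to any $v_0\in R'$, and call the resulting sets $X_{k+1}$ and $Y_{k+1}$. The set $X_{k+1}$ is adjacent to every earlier $X_i$. If deleting the $Cm$-cheap set $\bigcup_{i\le k+1}Y_i$ leaves no big component, we are done. Otherwise the big component lies in $R$ and avoids the rim of $X_{k+1}$. It cannot lie in $X_{k+1}\setminus Y_{k+1}$, which meets too few items. So it is disjoint from $X_{k+1}$, and we take it as the new $R$.
\end{enumerate}
In both cases $R$ loses a vertex, so the process stops within $n$ rounds. \qed
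\end{proof}

\section{Construction of the hosts}\label{app:host}

We first build one host that is good for a given length function. We then combine several of these.

\begin{lemma}\label{lem:onehost}
Given a connected $K_h$-minor-free graph $G$ with positive costs $c$ and positive lengths $\ell$, one can find in polynomial time a host $H$ with $\ip{\load_H}{\ell}\le\gamma\ip c\ell$, together with a tree decomposition of $H$ of width $O_h(\epsilon^{-1}\log n)$.
\end{lemma}
\begin{proof}
Let $\Delta=2\lceil\log_{3/2}(n^2)\rceil$ and $m=6C\Delta/\epsilon$. For distinct $u,v\in V(G)$, fix a shortest path $\Pi(u,v)$. Let $d^\circ(u,v)=d(u,v)-\ell(u)-\ell(v)$ be the length of its inner vertices.

\paragraph{The invariants.}
We maintain a multigraph $J$ with a map $\varphi\colon V(J)\to V(G)$, and say that $y$ lies \textit{over} $\varphi(y)$. We apply $\ell$, $d^\circ$ and $\Pi$ to vertices of $J$ through $\varphi$. Some vertices of $J$ are \textit{primary}. Each edge of $J$ is either \textit{solid} or a \textit{link}, and each link has an \textit{owner} in $V(G)$. Let $J_v$ consist of the primary vertices over $v$, the links owned by $v$, and the ends of these links. Put
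$$
\Phi=\sum_{v\in V(G)}c(v)\Big(\sum_{y\in V(J_v)}\ell(y)+\sum_{yy'\in E(J_v)}d^\circ(y,y')\Big).
$$
The graph $J$ is a union of edge-disjoint subgraphs called \textit{pieces}. Each piece $I$ has a \textit{depth} and a \textit{boundary} $\partial I\subseteq V(I)$. The following will hold.
\begin{enumerate}
\item[(a)] Each $J_v$ is connected and contains a primary vertex over $v$. There is one solid edge for each $uv\in E(G)$, and it joins primary vertices over $u$ and $v$.
\item[(b)] The map $\varphi$ is injective on each piece. A vertex of $V(I)\setminus\partial I$ is primary and belongs to no other piece.
\item[(c)] Each link of $I$ has an end in $\partial I$. If its other end $y$ is not in $\partial I$, then its owner is $\varphi(y)$.
\item[(d)] $|\partial I|\le5Cm$ at even depth, and $|\partial I|\le6Cm$ at odd depth.
\end{enumerate}
Initially $J=G$, all vertices are primary and all edges are solid. There is one piece, of depth $0$ and with empty boundary, and $\Phi=\ip c\ell$. In each round, we split every piece that has at least two solid edges into two pieces of the next depth.

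\paragraph{Splitting a piece.}
Identify the vertices of $I$ with their images in $G$. Define capacities as follows. Start from $a(u)=c(u)$ on $V(I)\setminus\partial I$ and $a(u)=0$ elsewhere. Then, for every link $yy'$ of $I$, add the cost of its owner to the capacity of each inner vertex of $\Pi(y,y')$. Let $\Lambda_I=\ip a\ell$. By (b) and edge-disjointness, different pieces count different terms of $\Phi$, so
\begin{equation}\label{eq:sum}
\sum_I\Lambda_I\le\Phi .
\end{equation}

Apply Theorem~\ref{thm:sep} to the whole graph $G$ with these capacities and with $F=\partial I$. This is allowed, since $6Cm\le m^2$. The items are the solid edges of $I$ at even depth, and the vertices of $\partial I$ at odd depth. For $u\in Z$, let $p(u)$ be a nearest vertex of $P$. For $u\in P$, let $p(u)=u$.

Each component of $G-(P\cup Z)$ forms a group with the items that it meets. Each item inside $P\cup Z$ forms a group of its own. If $|\cI|\ge2$, no group has more than half of the items. We can then divide the groups between two \textit{sides} with at most $\frac23|\cI|$ items each: fill the first side, largest group first, until it has at least a third of the items. If $|\cI|\le1$, then the depth is odd, no component meets an item, and any division will do. Let $A_i$ be the union of the components on side $i$. We modify $J$ in four steps.
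\begin{enumerate}
\item For each $p\in P\setminus V(I)$, add to $I$ a new non-primary vertex over $p$.
\item Replace each $z\in Z\cap V(I)$ by two primary vertices $z_1,z_2$ over $z$. The new piece $I_i$ contains $V(I)\cap A_i$, the set $P$ and all the vertices $z_i$. Its boundary is $(\partial I\cap A_i)\cup P$. Add to $I_i$ a link $z_i\,p(z)$ owned by $z$.
\item Move each old edge that does not join $A_1$ to $A_2$ into a piece $I_i$ such that both its ends are in $A_i\cup P\cup Z$. An end $z\in Z$ becomes $z_i$. This covers all solid edges. At even depth, a solid edge goes to the side of its group.
\item For each link $yy'$ with $y\in A_1$ and $y'\in A_2$, choose an inner vertex $u\in P\cup Z$ of $\Pi(y,y')$. Replace the link by the links $y\,p(u)$ in $I_1$ and $p(u)\,y'$ in $I_2$, with the same owner.
\end{enumerate}

A vertex $z$ replaced in step 2 is not in $\partial I$, as $Z\cap F=\emptyset$. By (b) and (c), it lies in no other piece and in no $J_v$ other than $J_z$. Its two copies are joined in $J_z$ through $p(z)$. Step 4 replaces links by paths. So (a) is preserved. Boundary vertices remain boundary vertices, and every new link has an end in $P$ and the required owner. This gives (b) and (c). The new boundaries have size at most $5Cm+Cm$ if $I$ has even depth, and at most $\frac23\cdot6Cm+Cm$ otherwise. This gives (d).

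\paragraph{The increase of $\Phi$.}
Replacing $z$ in step 2 increases $\Phi$ by at most
$$
c(z)\big(\ell(z)+\ell(p(z))+2d^\circ(z,p(z))\big)\le2c(z)\,d(z,P).
$$
In step 4, write $p=p(u)$. The term $d^\circ(y,y')$ is replaced by at most $d^\circ(y,p)+\ell(p)+d^\circ(p,y')$. If $u\in P$, this is at most $d^\circ(y,y')$. If $u\in Z$, follow $\Pi(y,y')$ with a detour from $u$ to $p$ and back. This bounds the new term by
$$
d^\circ(y,y')+\ell(u)+2d^\circ(u,p)+\ell(p)\le d^\circ(y,y')+2d(u,P).
$$
By the definition of $a$, the split increases $\Phi$ by at most $2\sum_{u\in Z}a(u)d(u,P)\le2C\Lambda_I/m$. By \eqref{eq:sum}, one round multiplies $\Phi$ by at most $1+2C/m$.

A split at even depth leaves at most two thirds of the solid edges in each new piece. So there are at most $\Delta$ rounds, and at the end
$$
\Phi\le\Big(1+\frac{\epsilon}{3\Delta}\Big)^{\Delta}\ip c\ell\le\gamma\ip c\ell .
$$
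There are at most $2^\Delta=n^{O(1)}$ splits. Each creates at most $2n$ links in step 2, and each such link gives rise to at most $2^\Delta$ final links. The construction is therefore polynomial.

\paragraph{The tree decomposition.}
We use the tree of the recursion. The bag of a piece that was split is $\partial I\cup P$. The bag of a final piece consists of $\partial I$ and the ends of its solid edge, if it has one. For every other vertex $y$ of a final piece, attach a leaf with the bag $\partial I\cup\{y\}$. By (c), every edge lies in a bag.

A vertex that is never on a boundary occurs in one bag. Any other vertex first joins a boundary at a unique split, and is never replaced afterwards. It occurs in the bag of that split, in the bags of the descendant pieces that contain it, and in their attached leaves. These nodes form a subtree. By (d), the width is at most $7Cm=O_h(\epsilon^{-1}\log n)$.

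\paragraph{The host.}
Replace each link $yy'$ by a copy of $\Pi(y,y')$ with new inner vertices, and extend $\varphi$ to them. This subdivides edges, so the bound on the width persists. Let $H_v$ consist of $V(J_v)$ and the new vertices on the links owned by $v$. Any primary vertex over $v$ serves as the anchor. Finally, merge parallel edges and delete the vertices that lie in no region. By (a), the result is a host, and
$\ip{\load_H}\ell=\sum_vc(v)\sum_{y\in H_v}\ell(y)=\Phi$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hosts}]
Let $\omega=4n/\epsilon$ and $N=\omega\epsilon^{-2}\lceil\log_2n\rceil$. Start with $y_1(u)=1$ for all $u\in V(G)$. In round $i=1,\dots,N$, let $p_i(u)=y_i(u)/y_i(V(G))$, and obtain $H^i$ from Lemma~\ref{lem:onehost} with the lengths
$$
\ell(u)=\frac{p_i(u)+\epsilon/n}{c(u)} .
$$
Let $\xi_i(u)=\load_{H^i}(u)/c(u)$, and put $y_{i+1}(u)=y_i(u)(1+\epsilon\xi_i(u)/\omega)$. All these numbers are rationals of polynomial length.

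Since $\ip c\ell=\gamma$, the lemma gives $\sum_u\xi_i(u)(p_i(u)+\epsilon/n)\le\gamma^2$. Hence $\ip{\xi_i}{p_i}\le\gamma^2$ and $\xi_i(u)\le\omega$. For $0\le z\le\epsilon$ we have $e^{z/\gamma}\le1+z\le e^z$. So for every $u$,
$$
\exp\Big(\frac{\epsilon}{\gamma\omega}\sum_{i=1}^N\xi_i(u)\Big)\le y_{N+1}(u)\le y_{N+1}(V(G))\le n\exp\Big(\frac{N\epsilon\gamma^2}{\omega}\Big).
$$
Taking logarithms,
$$
\frac1N\sum_{i=1}^N\xi_i(u)\le\gamma\Big(\gamma^2+\frac{\omega\ln n}{\epsilon N}\Big)\le\gamma(\gamma^2+\epsilon)\le\gamma^4,
$$
which is the required bound on the average load. \qed
\end{proof}

\section{Other omitted proofs}\label{app:other}

\subsection{Proof of Corollary~\ref{cor:das}}

Components can be clustered separately, so let $G$ be connected, with edge set $E$. Form $G'$ by subdividing each edge $e$ with a vertex $x_e$ of weight $0$ and cost $c(e)$. Give each original vertex $v$ weight $1$ and cost $2\sum_{e\ni v}c(e)$. If $G$ is $K_h$-minor-free, then $G'$ is $K_{\max\{h,4\}}$-minor-free. Let $\Gamma$ be the cost of an optimal hierarchy. Note that $\Gamma\ge2c(E)$.

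We first show that $\OPT(G')\le\Gamma+4c(E)$. Put $g(v)=1$ on the original vertices. Let $g(x_{uv})$ be the number of leaves below the lowest common ancestor of $u$ and $v$ in the optimal hierarchy. Suppose that a connected set $X$ has at least two original vertices, and let $\tau$ be their lowest common ancestor. Then $X$ contains some $x_{uv}$ with $u$ and $v$ below different children of $\tau$, and $g(x_{uv})\ge w(X)$. For other connected sets the condition is immediate. So $g$ is admissible, and its cost is $\Gamma+4c(E)$.

Conversely, take a decision tree $D$ for $G'$, and let $g$ be its admissible function from Lemma~\ref{lem:levels}. We have $g\ge1$ on the original vertices. Define
$$
g'(uv)=g(x_{uv})+2(g(u)-1)+2(g(v)-1).
$$
Then $\sum_ec(e)g'(e)=c_{G'}(D)-4c(E)$. Every connected subgraph of $G$ with $k\ge2$ vertices has an edge with $g'\ge k$. Indeed, its subdivision has a vertex with $g\ge k$, and $2(k-1)\ge k$.

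Delete the edges of $G$ in order of non-increasing $g'$. The successive splits of components define a hierarchy. Just before $uv$ is deleted, its component has at most $g'(uv)$ vertices. The smallest cluster that contains $u$ and $v$ lies inside this component. So the hierarchy costs at most $c_{G'}(D)-4c(E)$. If $D$ is the tree given by Theorem~\ref{thm:main}, this is at most
$$
(1+\epsilon)(\Gamma+4c(E))-4c(E)\le(1+3\epsilon)\Gamma ,
$$
and rescaling $\epsilon$ completes the proof. \qed

\end{document}
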